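\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{exmp}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Reweighted Causal Gradient Boosting:\\ Nonparametric Consistency and a Sharp Ill-Posedness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The boostIV algorithm of Bakhitov and Singh (2021) applies forward stagewise boosting to a GMM criterion. Its consistency theorem covers only weak learners with a finite-dimensional span. We treat the nonparametric case, for any VC-type class of weak learners and any structural function of finite variation norm. We show that after a rank-one change of the weight matrix and one final rescaling, boosting is $L^2$-consistent under completeness, however ill-posed the problem is. The stopping rule is data driven, the error bound is non-asymptotic, and its rate is minimax over H\"older-stable models. A version of the algorithm allows far more regressors and instruments than observations. We also determine when the change is needed. With the original weights, the consistency theorem holds for all models with stability exponent $\theta$ if and only if $\theta$ exceeds a universal constant $\theta^*\in(0.27,0.33)$.
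\end{abstract}

\section{Introduction}

Boosting builds a flexible estimator by adding one simple function at a time. When the regressors are endogenous, least squares boosting estimates the wrong function. Bakhitov and Singh (2021), hereafter BS, therefore boost a criterion built from instrumental variables (IVs), and call the method boostIV.

Their main result, Theorem 3, states that early-stopped boostIV is consistent. It uses a fixed number $k$ of moments and assumes that the population criterion has a unique minimizer. Adding a function orthogonal to the $k$ instruments does not change the criterion, so uniqueness forces the span of the weak learners to have dimension at most $k$. This excludes trees and neural networks with a continuous regressor. The theorem also gives no rate.

In this paper we remove the restriction in two ways. First, we propose \emph{reweighted boostIV}, which downweights a single instrument, the fitted reduced form. The boosting iteration is unchanged. The algorithm stops by itself, and the variation norm of its output is at most four times that of the structural function. It is consistent under completeness, with no source condition, no model for the first stage and no bound on the ill-posedness (Theorem \ref{thm:main}). The error bound also covers the high-dimensional setting that BS leave open.

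Second, we find the exact range of validity of the BS theorem for the original weights (Theorem \ref{thm:threshold}). Suppose that, on a variation ball, moment errors of size $\delta$ allow $L^2$ errors of size at most $C\delta^\theta$. The case treated by BS is $\theta=1$. For $\theta>\theta^*$, boostIV is consistent and attains $\delta^{\theta-\theta^*}$ up to an arbitrarily small loss in the exponent. For $\theta\le\theta^*$, there is a model satisfying completeness in which every iterate stays away from the truth, even with infinite data. Reweighted boostIV attains $\delta^\theta$ for every $\theta$.

Our work draws on two literatures. The first is nonparametric IV regression. Passing from moment error to $L^2$ error by compactness or a modulus of continuity is standard (Newey and Powell, 2003; Chen and Pouzo, 2012), as is controlling many moments in the maximum norm (Belloni et al., 2018). For general function classes, Dikkala et al.\ (2020) bound the projected error of adversarial estimators. Bennett et al.\ (2023) and Tan and Syrgkanis (2026) obtain $L^2$ rates under source and realizability conditions, and Bruns-Smith (2025) gives a two-stage method that can use tree ensembles. These papers study other estimators, and their conditions and ours are not nested. Our rate is the one a minimum distance estimator would attain if it were constrained to the correct variation ball. What is new is that stagewise boosting of a GMM criterion attains it. We know of no earlier $L^2$ consistency theorem for boostIV over an infinite-dimensional class.

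The second literature is greedy approximation. Like BS, we use the restricted-step scheme of Zhang and Yu (2005). It is known that rescaling the current fit at every step speeds up greedy algorithms (Barron et al., 2008; Petrova, 2016). Our reweighting is related to that idea, but it places the free scale in the weight matrix, and its purpose is to control the variation norm. Residual decay without rescaling is studied by Nelson and Temlyakov (2013) and Klusowski and Siegel (2023). We need an estimate of that kind only as a tool, and we prove it in full. For the counterexample we borrow from Livshitz and Temlyakov (2003) and Klusowski and Siegel (2023) the idea of building a dictionary around a prescribed sequence of residuals.

Section \ref{sec:setup} gives the model. Section \ref{sec:boostiv} recalls boostIV, and Section \ref{sec:reweight} introduces the reweighted algorithm. Section \ref{sec:theory} states the results, and Section \ref{sec:concl} concludes. The proofs are in the Appendix.

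\section{Set-up}\label{sec:setup}

We observe $n$ i.i.d.\ copies of $(y,x,z)$ with
\[
y=g(x)+\varepsilon,\qquad \E[\varepsilon\mid z]=0 .
\]
\emph{Completeness} means that $\E[u(x)\mid z]=0$ implies $u(x)=0$ for integrable $u$. We write $\|\cdot\|$ for the population $L^2$ norm, $|\cdot|_p$ for the $\ell_p$ norm, and $\E_n$ for the sample mean.

Let $\cS$ be the class of weak learners. The variation norm $\|f\|_1$ is the infimum of $\sum_j|w_j|$ over finite representations $f=\sum_jw_j\varphi_j$ with $\varphi_j\in\cS$. Let $\cF_B$ be the $L^2$ closure of $\{f:\|f\|_1\le B\}$.

\begin{assumption}\label{ass:model}\textbf{Model.}
(a) $\E[\varepsilon^2\mid z]\le\sigma^2$.
(b) The class $\cS=-\cS$ is pointwise measurable, its members are bounded by $1$, and for some $v\ge1$ its covering numbers satisfy $\sup_PN(t,\cS,L^2(P))\le(e/t)^v$ for $0<t\le1$.
(c) $g\in\cF_B$ for some $B\ge1$.
\end{assumption}

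Trees of fixed depth in $d_x$ regressors satisfy (b) with $v=O(\log(2d_x))$.

Given instruments $q_1(z),q_2(z),\dots$, define the moment map $Au=(\E[u\,q_j(z)])_j$, so that $A\varepsilon=0$. We measure moments in $\ell_p$, where either $p=2$, or $2<p<\infty$ and there are finitely many instruments. The instruments are scaled so that $|Au|_p\le\|u\|$.

Let $\hat Au$ be an estimate of $Au$ that is linear in the $n$ sample values of $u$. The leading case is
\begin{equation}\label{eq:Ahat}
(\hat Au)_j=\E_n[u\,q_j(z)]\ \text{ for } j\le k,\qquad (\hat Au)_j=0\ \text{ for } j>k,
\end{equation}
with $k\le\infty$. The criterion of BS corresponds to $p=2$, $Au=\Omega^{1/2}\E[uz]$ and $\hat Au=\hat\Omega^{1/2}\E_n[uz]$. Define
\[
Q(f)=|A(y-f)|_p^2,\qquad \hat Q(f)=|\hat A(y-f)|_p^2,\qquad
\delta_n=\sup_{u\in\cS\cup\{\varepsilon\}}|\hat Au-Au|_p .
\]
Ill-posedness is measured by the modulus
\[
\omega(\delta)=\sup\{\|u\|:\ u\in\cF_1,\ |Au|_p\le\delta\}.
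\]
The model has \emph{stability exponent} $\theta\in(0,1]$ if $\omega(\delta)\le C\delta^\theta$ for all $\delta>0$. An identified finite-dimensional model has exponent $1$.

\begin{exmp}\label{ex:stumps}
Let $x$ be uniform on $[0,1]$ and let $\cS$ consist of the stumps $\pm1\{x\ge s\}$. The cosine coefficients of $u\in\cF_1$ satisfy $|u_j|\le C/(1+j)$. Assume the link condition $|Au|_2^2\ge c\sum_j(1+j)^{-2a}u_j^2$, of the type used by Chen and Reiss (2011). Then $\|u\|^2\le C(J^{2a}|Au|_2^2+1/J)$ for every $J\ge1$. Optimizing over $J$ gives the exponent $\theta=1/(2a+1)$.
\end{exmp}

\section{Revisiting boostIV}\label{sec:boostiv}

Both algorithms in this paper apply the following iteration to some criterion $L$.

\begin{assumption}\label{ass:boost}\textbf{Approximate minimization.}
We start from $f_0=0$ and set $f_{m+1}=f_m+\alpha_m\varphi_m$, where $\alpha_m\in\Lambda_m$ and $\varphi_m\in\cS$ satisfy
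\[
L(f_{m+1})\le\inf_{\alpha\in\Lambda_m,\ \varphi\in\cS}L(f_m+\alpha\varphi)+h_m^2 .
\]
The step sets satisfy $\{0,\pm h_m\}\subset\Lambda_m\subset[-h_m,h_m]$.
\end{assumption}

By \emph{boostIV} we mean the case $L=\hat Q$ and $p=2$, which is the procedure analyzed in Section 6 of BS. Put $s_m=1+\sum_{j<m}h_j$, so that $\|f_m\|_1\le s_m$.

To drive $\hat Q$ down, boostIV lets $s_m$ diverge. The iterates may then leave every variation ball, and a small criterion no longer implies a small error. Consistency depends on whether the criterion falls fast enough relative to $s_m$.

\section{Reweighting the IV criterion}\label{sec:reweight}

Fix a noise level $\lambda>0$. We let the coefficient on $y$ depart from one at a small cost:
\begin{equation}\label{eq:Qlambda}
\hat Q_\lambda(f)=\min_{c\in\mathbb R}\Big\{|\hat A(cy-f)|_p^2+\lambda^2(1-c)^2\Big\}.
\end{equation}
Let $\hat c(f)$ be the unique minimizer. For $p=2$, writing $w=\hat A(y-f)$ and $\hat b=\hat Ay$, we have
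\[
\hat Q_\lambda(f)=w'\Big(I-\frac{\hat b\hat b'}{|\hat b|_2^2+\lambda^2}\Big)w .
\]
This is again a GMM criterion. In the notation of BS, an invertible $\hat\Omega$ is replaced by
\[
\big(\hat\Omega^{-1}+\lambda^{-2}\,\E_n[yz]\,\E_n[yz]'\big)^{-1}.
\]
Under 2SLS weights, the instrument that loses weight is the fitted value from regressing $y$ on $z$.

\begin{algo}\label{alg}\textbf{Reweighted boostIV.}
\begin{enumerate}
\item Run the iteration of Assumption \ref{ass:boost} with $L=\hat Q_\lambda$ and constant $h_m=h$.
\item Stop at the first $\hat m$ with $\hat c(f_{\hat m})\ge1/2$.
\item Output $\hat g=f_{\hat m}/\hat c(f_{\hat m})$.
\end{enumerate}
\end{algo}

Until the algorithm stops, the first-order condition for $c$ ensures that some weak learner lowers the criterion at a rate of order $\lambda^2/B$ per unit of step length. The criterion starts at or below $\lambda^2$. The total step length is therefore of order $B$, whatever the value of $\lambda$.

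\section{Theoretical properties}\label{sec:theory}

We first study the two algorithms on a fixed sample, then bound the sampling error, and finally combine the two.

\subsection{Numerical convergence}

\begin{theorem}\label{thm:num}
Let Assumption \ref{ass:model} hold, and let $0<\lambda\le1$ and $0<h\le\lambda^2/(16pB)$. Almost surely on the event $\delta_n\le\lambda/8$, Algorithm \ref{alg} stops, and
\[
\hat m\le2B/h,\qquad \|\hat g\|_1\le4B,\qquad \hat Q(\hat g)\le4\lambda^2 .
\]
\end{theorem}

The value of $B$ enters the tuning only through the upper limit on $h$. A smaller step costs iterations but does not change the last two bounds.

For the original weights we need a universal constant. Call $\kappa>0$ \emph{admissible} if there is a $\kappa$-Lipschitz function $F:[0,\infty)\to\mathbb R$ with $F(0)=0$ and $F(1)=1$ such that $\rho(\tau)=e^{\kappa\tau}F(e^\tau)$ is even and positive definite. Set
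\[
\kappa^*=\inf\{\kappa:\kappa\text{ is admissible}\},\qquad \theta^*=\frac1{1+\kappa^*}.
\]

\begin{lemma}\label{lem:const}
The number $\kappa^*$ is admissible and $2.1<\kappa^*\le8/3$. Hence $0.272<\theta^*<0.323$.
\end{lemma}

\begin{lemma}\label{lem:numfixed}
Let Assumption \ref{ass:model} hold and let $0<\kappa<\kappa^*$. Run boostIV with $h_m=h_0(m+1)^{-\nu}$, where $(2\kappa+1)/(2\kappa+2)\le\nu\le1$. There is a constant $C=C(\kappa,\nu,h_0,B)$ such that, almost surely on the event $\delta_n\le1$,
\[
\hat Q(f_m)^{1/2}\le C\big(s_m^{-\kappa}+s_m\delta_n\big)\qquad\text{for all }m .
\]
\end{lemma}

\subsection{Statistical convergence}

The data enter the bounds only through $\delta_n$, which a standard maximal inequality controls.

\begin{lemma}\label{lem:stat}
Let Assumption \ref{ass:model} hold and let $\hat A$ be given by \eqref{eq:Ahat}. The following hold with a universal constant $C$.
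\begin{itemize}
\item[(a)] If $p=2$, then
\[
\E\delta_n\le C(\sigma+\sqrt v)\Big(\frac1n\sum_{j\le k}\E q_j^2\Big)^{1/2}
+\sup_{\varphi\in\cS}\Big(\sum_{j>k}(A\varphi)_j^2\Big)^{1/2}.
\]
\item[(b)] If there are $k<\infty$ instruments, each bounded by $1/e$, and $p=\max(2,\log k)$, then
\[
\E\delta_n\le C(1+\sigma)\sqrt{(v+\log k)/n}.
\]
\end{itemize}
\end{lemma}

When $\sum_j\E q_j^2\le1$ we may take $k=\infty$ in (a), which gives $\E\delta_n=O(n^{-1/2})$. The criterion is then computed from the $n\times n$ matrix with entries $\sum_jq_j(z_i)q_j(z_l)$.

\subsection{Consistency}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:model} hold and let $\hat g$ be the output of Algorithm \ref{alg}.
\begin{itemize}
\item[(a)] Let $0<\lambda\le1$ and $0<h\le\lambda^2/(16pB)$. With probability at least $1-8\E\delta_n/\lambda$, the algorithm stops within $2B/h$ iterations and
\[
Q(\hat g)\le25B^2\lambda^2,\qquad \|\hat g-g\|\le5B\,\omega(\lambda).
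\]
\item[(b)] Fix a model satisfying completeness. Let $p=2$, and use \eqref{eq:Ahat} with $k=\infty$ and instruments that have dense span in $L^2(P_z)$ and satisfy $\sum_j\E q_j^2\le1$. If $\lambda\to0$, $\sqrt n\lambda\to\infty$ and $h/\lambda^2\to0$, then $\|\hat g-g\|\overset{p}{\to}0$.
\item[(c)] For every $\theta\in(0,1]$ and every $n$ there are two models with the same weak learners, the same instrument and the same law of $(x,z)$, and with $B=v=\sum_j\E q_j^2=1$, $\sigma^2=2$ and $\omega(\delta)\le\delta^\theta$. Any estimator has $L^2$ error at least $n^{-\theta/2}$ with probability at least $0.15$ in one of them.
\end{itemize}
\end{theorem}

Suppose the model has stability exponent $\theta$ and $\sum_j\E q_j^2\le1$. Taking $\lambda$ to be a large multiple of $n^{-1/2}$ in (a) gives error of order $n^{-\theta/2}$ at any fixed confidence level, after $O(n)$ iterations with the largest permitted step. By (c), this rate is minimax over the class of such models.

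Part (a) lets the model vary with $n$. For trees of fixed depth and the instruments of Lemma \ref{lem:stat}(b), it gives error of order $\{\log(2d_xk)/n\}^{\theta/2}$, provided $B$, $\sigma$ and the stability constant stay bounded. Both $d_x$ and $k$ may then grow almost exponentially in $n$.

The next theorem describes what happens without reweighting.

\begin{theorem}\label{thm:threshold}
Run boostIV with $h_m=h_0(m+1)^{-\nu}$, where $h_0>0$.
\begin{itemize}
\item[(a)] Let Assumption \ref{ass:model} hold with stability exponent $\theta>\theta^*$, and let $1-\theta/2<\nu\le1$. Fix $\vartheta\in(\theta^*,\theta)$ with $\vartheta\ge2(1-\nu)$. There is a constant $C$ such that, almost surely on the event $\delta_n\le1$,
\begin{equation}\label{eq:fixed}
\|f_m-g\|\le C\big(b^{\,1-\theta/\vartheta}+b\,\delta_n^\theta\big)
\qquad\text{whenever }\max(1,\|f_m\|_1)\le b\le s_m .
\end{equation}
In particular, let $m_n,\beta_n\to\infty$ with $\beta_n\delta_n^\theta\overset{p}{\to}0$. Then $\|f_{\hat m}-g\|\overset{p}{\to}0$ for every data-dependent $\hat m\ge m_n$ with $\|f_{\hat m}\|_1\le\beta_n$.
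\item[(b)] Let $0<\theta\le\theta^*$ and $1/2<\nu<1$. There is a fixed model that satisfies Assumption \ref{ass:model} and completeness, has stability exponent $\theta$, and has
\[
Q(f)=\E\big[\E[y-f(x)\mid z]^2\big]\ \text{ on }\operatorname{span}(\cS),\qquad \delta_n=O_p(n^{-c_1}),
\]
where $\hat A$ is \eqref{eq:Ahat} with $k=\lceil\sqrt n\rceil$. In this model, with $\Lambda_m=[-h_m,h_m]$ and exact minimization,
\[
\|f_m-g\|\ge c_2\,s_m^{\,1-\theta/\theta^*}\ge c_2 .
\]
The bound holds for every $m$ when boostIV is run on $Q$. When it is run on $\hat Q$, the bound holds for all $m\le n^{c_3}$ with probability tending to one. Here $c_1,c_2,c_3>0$ are constants.
\end{itemize}
\end{theorem}

For $\theta=1$ and $\delta_n=O_p(n^{-1/2})$, part (a) requires $1/2<\nu\le1$ and $\beta_n=o(\sqrt n)$. These are the step-size and stopping conditions of BS for power-law steps. Thus, for correctly specified models and such steps, (a) extends their theorem from finite dimensions to every $\theta>\theta^*$. This includes the stumps of Example \ref{ex:stumps} for $a\le1.05$. If $\delta_n=O_p(r_n)$ with $r_n\to0$, stopping at the first $m$ with $s_m\ge r_n^{-\vartheta}$ gives error $O_p(r_n^{\theta-\vartheta})$.

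In (b), the choice $\hat m=m_n=\lceil\log n\rceil$ and $\beta_n=s_{m_n}$ meets the stopping conditions of (a), yet the estimator is inconsistent. The threshold is therefore exact, including at its endpoint.

\section{Conclusion}\label{sec:concl}

With its original weights, boostIV is guaranteed to work only up to a fixed degree of ill-posedness. A rank-one change of the weights, followed by one rescaling, removes this limit and gives the minimax rate over H\"older-stable models.

The threshold is a worst-case statement. Our counterexample uses specially constructed weak learners, and in finite samples it covers the first $n^{c_3}$ iterations. We have not determined the threshold for a particular class such as trees. Our results also do not cover unrestricted step sizes, instruments that are relearned at every step, or the post-boostIV estimator of BS.

\appendix
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A\arabic{lemma}}

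\section{Auxiliary Lemmas}

We write $|\cdot|$ for the norm of a real Hilbert space. Constants $c,C>0$ may change from line to line.

Let $T\ge1$, let $r$ be a Lipschitz curve on $[0,T]$ with $r(0)=0$, and put $V(t)=|r(t)|^2$. Call $r$ \emph{$\eta$-greedy} if, for almost every $t\in[1,T]$,
\[
|\ip{r(s)-r(s')}{r(t)}|\le-\tfrac12(1+\eta)V'(t)\,|s-s'|\qquad\text{for all }s,s'\in[0,T].
\]

\begin{lemma}\label{lem:curve}
For every $\kappa\in(0,\kappa^*)$ there are $\eta>0$ and $C$ such that every $\eta$-greedy curve satisfies $|r(T)|\le CT^{-\kappa}|r(1)|$.
\end{lemma}

\begin{proof}
\emph{Step 1: a decay exponent.} Fix $\eta>0$. Let $\Phi(T)$ be the least constant such that $V(T)\le\Phi(T)V(1)$ for all $\eta$-greedy curves on $[0,T]$. Since $V$ is nonincreasing on $[1,T]$, we have $\Phi\le1$.

For $1\le t_1\le t_2\le T$, the curve $t\mapsto r(t_1t)$ on $[0,t_2/t_1]$ is also $\eta$-greedy. Hence
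\begin{equation}\label{eq:sub}
V(t_2)\le\Phi(t_2/t_1)V(t_1),
\end{equation}
and $\Phi$ is submultiplicative. By Fekete's lemma, $-\log\Phi(T)/(2\log T)$ converges as $T\to\infty$ to its supremum $k_\eta\in[0,\infty]$. If $k_\eta>\kappa$ for some $\eta$, we are done. Suppose instead that $k_\eta\le\kappa$ for all $\eta$.

\emph{Step 2: nearly extremal curves.} Fix $\eta$ and write $k=k_\eta$. For each large $L$, choose an $\eta$-greedy curve on $[0,e^L]$ with $V(1)=1$ and $V(e^L)\ge e^{-2kL}/2$. For $0\le s\le L$ set $U(s)=e^{ks}r(e^s)$ and $G(s)=|U(s)|^2$. Let
\[
\zeta_L=\log2+\sup_{0\le s\le L}\log\{e^{2ks}\Phi(e^s)\}=o(L).
\]
Applying \eqref{eq:sub} on $[1,e^s]$ and on $[e^s,e^L]$ gives $e^{-\zeta_L}\le G\le e^{\zeta_L}$.

Choose $a=a_L\to0$ with $\zeta_L+\log L=o(aL)$. Define
\[
\bar\chi(s)=e^{-a|s-L/2|},\qquad \chi=(\bar\chi-e^{-aL/4})_+,\qquad N=\int\chi^2G .
\]
The function $\chi$ is supported on $[L/4,3L/4]$. For large $L$ it exceeds $1/2$ on a unit interval, so $N\ge e^{-\zeta_L}/4$. Therefore, for large $L$,
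\begin{equation}\label{eq:3N}
\int_0^L\bar\chi^2G\le2N+2Le^{-aL/2+\zeta_L}\le3N .
\end{equation}

\emph{Step 3: averaging over scales.} Extend $\chi U$ by zero and define
\[
\rho_L(\tau)=\frac1N\int\ip{(\chi U)(s+\tau)}{(\chi U)(s)}\,ds,\qquad
F_L(t)=\frac1N\int\chi(s)^2e^{2ks}\ip{r(te^s)}{r(e^s)}\,ds,
\]
the latter for $0\le t\le e^{L/4}$. Then $\rho_L$ is even and positive definite, $F_L(0)=0$ and $F_L(1)=1$.

We have $-\frac12e^{(2k+1)s}V'(e^s)=kG(s)-\frac12G'(s)$. By the greedy condition and integration by parts, $F_L$ is Lipschitz with constant
\[
\frac{1+\eta}N\int\chi^2\big(kG-\tfrac12G'\big)
=(1+\eta)\Big(k+\frac1N\int\chi\chi'G\Big)\le(1+\eta)(k+3a).
\]
The last inequality uses $|\chi'|\le a\bar\chi$ and \eqref{eq:3N}.

Also $|\chi(s+\tau)-\chi(s)|\le(e^{a|\tau|}-1)\bar\chi(s+\tau)$. For $|\tau|\le L/4$, Cauchy--Schwarz and \eqref{eq:3N} then give
\[
|\rho_L(\tau)-e^{k\tau}F_L(e^\tau)|\le\sqrt3\,(e^{a|\tau|}-1).
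\]

Let $L\to\infty$. By Arzel\`a--Ascoli, there is a $(1+\eta)k_\eta$-Lipschitz function $F$ with $F(0)=0$ and $F(1)=1$ such that $e^{k_\eta\tau}F(e^\tau)$ is even and positive definite. Now let $\eta\to0$ along a sequence for which $k_\eta$ converges, and apply Arzel\`a--Ascoli again. The limit of $k_\eta$ is admissible and at most $\kappa<\kappa^*$, a contradiction.
\end{proof}

The next lemma uses Lemma \ref{lem:const}, which is proved independently in Appendix B.

\begin{lemma}\label{lem:path}
Let $\kappa=\kappa^*$, let $F$ be a function witnessing its admissibility, and let $h_m>0$ be nonincreasing. For $t_0\ge2$ put
\[
t_m=t_0+\sum_{j<m}h_j,\qquad \ell_m=\kappa t_m^{-2\kappa-1},\qquad \mu_m=h_m/t_m .
\]
If $t_0$ is large enough, there are vectors $r(t)$ for $t>0$, $R_m$ for $m\ge0$, and $d_j$ for $j\ge-1$ in a separable Hilbert space with the following properties.
\begin{itemize}
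\item[(i)] $R_0=2t_0d_{-1}$. For $m\ge0$, $R_{m+1}=R_m-h_md_m$, $|R_m|\le|R_0|$ and $|d_m|\le Ct_m^{-\kappa-1}$.
\item[(ii)] $|r(t)|=t^{-\kappa}$, $\ \ip{R_m}{r(t)}=t^{-2\kappa}F(t_m/t)$ and $|\ip{d_j}{r(t)}|\le\kappa t^{-2\kappa-1}$.
\item[(iii)] For $|\alpha|\le h_m$, the gain $G_m(\alpha,j)=|R_m|^2-|R_m-\alpha d_j|^2$ satisfies
\[
\partial_\alpha G_m(\alpha,m)\ge\ell_m,\qquad
G_m(\alpha,j)\le G_m(h_m,m)-2h_m\ell_m\mu_m\quad(j\ne m).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Since $\rho$ is continuous and positive definite, there are vectors $r(t)$ in a separable Hilbert space with
\[
\ip{r(s)}{r(t)}=(st)^{-\kappa}\rho(\log(s/t))=t^{-2\kappa}F(s/t).
\]
With $r(0)=0$, this inner product is $\kappa t^{-2\kappa-1}$-Lipschitz in $s\ge0$.

Let $K=2^{2\kappa+2}(4\kappa+4)$, and take $t_0$ so large that $(K+4\kappa+2)\mu_0\le1/2$. Write $r_m=r(t_m)$. Take orthonormal vectors $e_m$ orthogonal to the curve, and set
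\[
R_m=r_m+h_m\sqrt{K\ell_m/t_m}\;e_m,\qquad d_m=\frac{R_m-R_{m+1}}{h_m},\qquad d_{-1}=\frac{R_0}{2t_0}.
\]
Property (ii) is immediate, and $|R_m|$ is nonincreasing.

We will use three inequalities:
\[
\ip{r_m}{r_m-r_{m+1}}\le h_m\ell_m,\qquad
|r_m|^2-|r_{m+1}|^2\ge2h_m\ell_{m+1},\qquad
\ell_{m+1}\ge\ell_m\{1-(2\kappa+1)\mu_m\}.
\]
They imply
\begin{equation}\label{eq:incr}
|r_m-r_{m+1}|^2\le(4\kappa+2)h_m^2\ell_m/t_m,\qquad
\ip{r_{m+1}}{r_m-r_{m+1}}\ge h_m\ell_m\{1-(4\kappa+2)\mu_m\}.
\end{equation}
Hence $K\ell_m/t_m\le|d_m|^2\le C\ell_m/t_m$, which completes (i).

The $e_{m+1}$ component contributes between $-K\mu_m\ell_m$ and $0$ to $\ip{R_{m+1}}{d_m}$. By \eqref{eq:incr} and the Lipschitz property,
\begin{equation}\label{eq:next}
\ell_m/2\le\ip{R_{m+1}}{d_m}\le\ell_{m+1}.
\end{equation}
For $\alpha\le h_m$ it follows that $\partial_\alpha G_m(\alpha,m)\ge2\ip{R_{m+1}}{d_m}\ge\ell_m$.

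Next,
\[
G_m(h_m,m)=|R_m|^2-|R_{m+1}|^2\ge2h_m\ell_m\{1-(2\kappa+1)\mu_m\}.
\]
It remains to show that for $j\ne m$ and $|\alpha|\le h_m$,
\begin{equation}\label{eq:wrong}
G_m(\alpha,j)\le2h_m\ell_m\{1-(2\kappa+2)\mu_m\}.
\end{equation}

Suppose first that $j\ge0$ and $t_j\le2t_m$. Then $|\ip{R_m}{d_j}|\le\ell_m$, by \eqref{eq:next} if $j=m-1$ and by (ii) otherwise. Moreover $|d_j|^2\ge K\ell_j/t_j\ge(4\kappa+4)\ell_m/t_m$. Thus
\[
G_m(\alpha,j)\le2|\alpha|\ell_m-(4\kappa+4)\alpha^2\ell_m/t_m .
\]
The right side increases in $|\alpha|$ on $[0,h_m]$, which gives \eqref{eq:wrong}.

In the remaining cases we show that $|\ip{R_m}{d_j}|\le\ell_m/2$. This gives $G_m(\alpha,j)\le h_m\ell_m$, which implies \eqref{eq:wrong}. If $t_j>2t_m$, then \eqref{eq:incr}, Cauchy--Schwarz and $\kappa>2$ give
\[
|\ip{R_m}{d_j}|\le\ell_m\sqrt{4+2/\kappa}\;2^{-\kappa-1}\le\ell_m/2 .
\]
If $j=-1$ and $m\ge1$, use $|\ip{r_0}{r_m}|\le t_0\ell_m$. If $j=-1$ and $m=0$, use $|R_0|^2=t_0\ell_0(1/\kappa+K\mu_0^2)\le t_0\ell_0$.
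\end{proof}

\section{Proofs}

By Assumption \ref{ass:model}(c), $g$ is the limit, in $L^2$ and almost surely, of a sequence of functions with variation norm at most $B$. With probability one this sequence converges at all sample points. We work on that event, on which
\begin{equation}\label{eq:g}
\hat Ag\in B\,\overline{\operatorname{conv}}(\hat A\cS),\qquad
|\hat Ag-Ag|_p\le B\delta_n,\qquad |\hat A\varepsilon|_p\le\delta_n .
\end{equation}
Consequently, for $f\in\operatorname{span}(\cS)$,
\begin{equation}\label{eq:transfer}
Q(f)^{1/2}=|A(f-g)|_p\le\hat Q(f)^{1/2}+(1+B+\|f\|_1)\delta_n .
\end{equation}
When $\delta_n\le1$ we also have $|\hat A\varphi|_p\le2$ for all $\varphi\in\cS$.

\subsection{Proof of Theorem \ref{thm:num}}

Let $N(w)=|w|_p^2$. Its gradient has dual norm $2|w|_p$. For $p\ge2$ it satisfies (D\"umbgen et al., 2010)
\begin{equation}\label{eq:smooth}
N(w+u)\le N(w)+\ip{\nabla N(w)}{u}+(p-1)|u|_p^2 .
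\end{equation}
Taking $c=0$ in \eqref{eq:Qlambda} shows that $\hat Q_\lambda(f_0)\le\lambda^2$.

Suppose that $\hat Q_\lambda(f_m)\le\lambda^2$ and $c=\hat c(f_m)<1/2$. Put $w=\hat A(cy-f_m)$, so that $|w|_p\le\lambda$. The first-order condition for $c$ gives
\[
\ip{\nabla N(w)}{\hat Ay}=2\lambda^2(1-c)>\lambda^2 .
\]
Also $|\ip{\nabla N(w)}{\hat A\varepsilon}|\le2\lambda\delta_n\le\lambda^2/4$. Since $y=g+\varepsilon$, \eqref{eq:g} yields
\[
\sup_{\varphi\in\cS}\ip{\nabla N(w)}{\hat A\varphi}\ge\frac{3\lambda^2}{4B}.
\]
Compare the chosen update with $f_m+h\varphi$, holding $c$ fixed. By \eqref{eq:smooth} and the bound on $h$,
\[
\hat Q_\lambda(f_{m+1})\le\hat Q_\lambda(f_m)-\frac{3h\lambda^2}{4B}+4(p-1)h^2+h^2
\le\hat Q_\lambda(f_m)-\frac{h\lambda^2}{2B}.
\]

By induction, this decrease occurs at every step before stopping. Since $\hat Q_\lambda\ge0$, the algorithm stops with $\hat mh\le2B$. Thus $\|f_{\hat m}\|_1\le2B$ and $\|\hat g\|_1\le4B$. Finally, with $c=\hat c(f_{\hat m})\ge1/2$,
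\[
|\hat A(y-\hat g)|_p=c^{-1}|\hat A(cy-f_{\hat m})|_p\le2\lambda .\qquad\qed
\]

\subsection{Proof of Lemma \ref{lem:const}}

\emph{Upper bound.} Take $F(t)=2^{1+1/\kappa}\,t\,(1+t^{2\kappa})^{-1-1/\kappa}$. Then
\[
\rho(\log(s/t))=2^{1+1/\kappa}(st)^{\kappa+1}(s^{2\kappa}+t^{2\kappa})^{-1-1/\kappa}.
\]
This kernel is symmetric. It is positive definite because its last factor is a positive multiple of $\int_0^\infty u^{1/\kappa}e^{-us^{2\kappa}}e^{-ut^{2\kappa}}du$. With $w=t^{2\kappa}$,
\[
F'(t)=2^{1+1/\kappa}\{1-(2\kappa+1)w\}(1+w)^{-2-1/\kappa}.
\]
The derivative of this expression in $w$ has the sign of $w-1$. So $F'$ falls from $2^{1+1/\kappa}$ to $F'(1)=-\kappa$ and then rises to $0$. Hence $\kappa$ is admissible whenever $2^{1+1/\kappa}\le\kappa$, and this holds for $\kappa=8/3$.

\emph{Attainment.} Every admissible $\kappa$ is at least $F(1)-F(0)=1$. The admissible set is closed, by Arzel\`a--Ascoli and because pointwise limits preserve positive definiteness. So $\kappa^*$ is admissible.

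\emph{Lower bound.} Let $\kappa$ be admissible. By Bochner's theorem, $\rho(\tau)=\E\cos(\tau X)$ for some random variable $X$. Since $F(t)\ge1-\kappa(t-1)$ for $t\ge1$, as $\tau\downarrow0$ we have
\[
\rho(\tau)\ge(1+\kappa)e^{\kappa\tau}-\kappa e^{(\kappa+1)\tau}=1-\tfrac12\kappa(\kappa+1)\tau^2+O(\tau^3).
\]
Fatou's lemma gives $\E X^2\le\kappa(\kappa+1)$.

The function $\kappa t-F(t)$ is nonnegative and nondecreasing. Since $\rho(\tau)=e^{-\kappa\tau}F(e^{-\tau})$, the function $\Delta(\tau)=\kappa e^{-(\kappa+1)\tau}-\rho(\tau)$ is nonnegative and nonincreasing. Hence $\sum_{j\ge1}(-1)^{j+1}\Delta(j\tau)/j^2\ge0$ for $\tau>0$.

For all real $w$,
\[
w^2\ge\operatorname{dist}(w,2\pi\mathbb Z)^2=\frac{\pi^2}3+4\sum_{j\ge1}\frac{(-1)^j\cos(jw)}{j^2}.
\]
Put $w=\tau X$ with $\tau=(\log4)/(\kappa+1)$ and take expectations. This gives
\[
\frac{\pi^2}3\le\frac{\kappa(\log4)^2}{\kappa+1}+4\kappa\sum_{j\ge1}\frac{(-1)^{j+1}}{4^jj^2}
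\le\frac{\kappa(\log4)^2}{\kappa+1}+\frac{17\kappa}{18},
\]
where the alternating series is bounded by its first three terms. The right side increases in $\kappa$ and is below $3.286$ at $\kappa=2.1$, whereas $\pi^2/3>3.289$. So $\kappa>2.1$. \qed

\subsection{Proof of Lemma \ref{lem:numfixed}}

Take $\eta$ from Lemma \ref{lem:curve}. Put
\[
R_m=\hat A(y-f_m),\qquad t_m=B+s_m,\qquad M(w)=\sup_{\varphi\in\cS}\ip{w}{\hat A\varphi}.
\]
Let $r$ be the piecewise linear curve with $r(0)=0$ and $r(t_m)=R_m$, and let $V=|r|^2$. On $(t_m,t_{m+1})$ its velocity is $-v_m$, where $v_m=(\alpha_m/h_m)\hat A\varphi_m\in\operatorname{conv}(\hat A\cS)$. The condition on $\nu$ gives
\begin{equation}\label{eq:steps}
h_m\le Cs_{m+1}^{-2\kappa-1}.
\end{equation}

Comparing the chosen update with $f_m+h_m\varphi$ gives $\ip{R_m}{v_m}\ge M(R_m)-\frac52h_m$. On $(t_m,t_{m+1})$ we have $|r(t)-R_m|\le2h_m$. Therefore
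\begin{equation}\label{eq:descent}
-\tfrac12V'(t)=\ip{r(t)}{v_m}\ge M(r(t))-11h_m\ge M(r(t))-C_0t^{-2\kappa-1}.
\end{equation}
For $t\ge t_0$, \eqref{eq:g} shows that $r(t)-\hat A\varepsilon\in t\,\overline{\operatorname{conv}}(\hat A\cS)$. Hence $V(t)\le tM(r(t))+\delta_n|r(t)|$.

Call $t\ge t_0$ \emph{good} if $|r(t)|\ge Kt^{-\kappa}+2t\delta_n$, where $K^2=2C_0(1+\eta)/\eta$. At a good $t$ we have $\delta_n|r(t)|\le V(t)/(2t)\le V(t)/2$, and so
\[
M(r(t))\ge\frac{V(t)}{2t}\ge\max\big\{\delta_n|r(t)|,\ \tfrac12K^2t^{-2\kappa-1}\big\}.
\]
This has two consequences. First, \eqref{eq:descent} gives $M(r(t))\le-\frac12(1+\eta)V'(t)$ away from the knots. Second,
\[
|\ip{R_0}{r(t)}|\le BM(r(t))+\delta_n|r(t)|\le t_0M(r(t)).
\]
Since also $|\ip{v_j}{r(t)}|\le M(r(t))$ for all $j$, the map $s\mapsto\ip{r(s)}{r(t)}$ is $M(r(t))$-Lipschitz.

Fix $m$. Let $\tau$ be the smallest point of $[t_0,t_m]$ such that all points of $(\tau,t_m]$ are good. The curve $t\mapsto r(\tau t)$ on $[0,t_m/\tau]$ is $\eta$-greedy, so Lemma \ref{lem:curve} gives
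\[
|R_m|\le C(\tau/t_m)^\kappa|r(\tau)|.
\]
If $\tau=t_0$, then $|r(\tau)|\le2B+1$. Otherwise $|r(\tau)|\le K\tau^{-\kappa}+2\tau\delta_n$ by continuity. In both cases $|R_m|\le C(t_m^{-\kappa}+t_m\delta_n)$. The claim follows from $s_m\le t_m\le(B+1)s_m$. \qed

\subsection{Proof of Lemma \ref{lem:stat}}

Theorem 2.14.1 of van der Vaart and Wellner (1996) states that a pointwise measurable class $\mathcal G$ with envelope $G$ satisfies
\[
\Big(\E\sup_{u\in\mathcal G}|(\E_n-\E)u|^2\Big)^{1/2}
\le\frac{C\|G\|}{\sqrt n}\,\sup_P\int_0^1\sqrt{1+\log N\big(t\|G\|_{L^2(P)},\mathcal G,L^2(P)\big)}\,dt .
\]

(a) Apply this to $\{\varphi q_j:\varphi\in\cS\}$ with envelope $|q_j|$. Reweighting $P$ by $q_j^2$ shows that the covering numbers are at most $(e/t)^v$. So $\E\sup_\varphi|(\E_n-\E)\varphi q_j|^2\le Cv\,\E q_j^2/n$. Also $\E(\E_n[\varepsilon q_j])^2\le\sigma^2\E q_j^2/n$. Sum over $j\le k$ and add the omitted coordinates.

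(b) Here $|w|_p\le e|w|_\infty$. Apply the inequality to $\{\varphi q_j:\varphi\in\cS,\,j\le k\}$, which has envelope $1$ and covering numbers at most $k(e/t)^v$. Then apply it to the $k$ functions $\varepsilon q_j$, with envelope $|\varepsilon|$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

(a) By Markov's inequality, $\delta_n\le\lambda/8$ with the stated probability. On that event, Theorem \ref{thm:num} and \eqref{eq:transfer} give
\[
|A(\hat g-g)|_p\le2\lambda+(1+5B)\lambda/8\le5B\lambda .
\]
Since $(\hat g-g)/(5B)\in\cF_1$, the definition of $\omega$ gives the $L^2$ bound.

(b) Lemma \ref{lem:stat}(a) gives $\E\delta_n/\lambda\to0$, and the conditions on $\lambda$ and $h$ in (a) hold for large $n$. It remains to show that $\omega(0+)=0$.

The set $\cF_1$ is the closed convex hull of a totally bounded set, so it is compact in $L^2$. If $\omega(0+)>0$, compactness and the continuity of $A$ give a nonzero $u\in\cF_1$ with $Au=0$. The instruments have dense span, so $\E[u(x)\mid z]=0$. This contradicts completeness.

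(c) Let $z$ be uniform on $\{\pm1\}$, and let $x\in\{\pm1\}$ satisfy $\E[x\mid z]=n^{-(1-\theta)/2}z$. Take the single instrument $z$ and $\cS=\{\pm n^{-\theta/2}x\}$. For $u=wn^{-\theta/2}x$ with $|w|\le1$, we have $|Au|=|w|n^{-1/2}$, and so $\|u\|\le|Au|^\theta$.

The two models have $g=\pm n^{-\theta/2}x$ and $y=\pm n^{-1/2}z+\xi$, where $\xi\sim\mathcal N(0,1)$ is independent of $(x,z)$. In both, $\E[\varepsilon\mid z]=0$ and $\E[\varepsilon^2\mid z]\le2$.

The statistic $n^{-1/2}\sum_iz_iy_i\sim\mathcal N(\pm1,1)$ is sufficient. Any test therefore errs with probability at least $\mathbb P(\xi>1)>0.15$ in one of the models. The two structural functions are $2n^{-\theta/2}$ apart. Applying this bound to the test that selects the one nearer to the estimate proves the claim. \qed

\subsection{Proof of Theorem \ref{thm:threshold}(a)}

Put $\kappa=1/\vartheta-1$. Then $0<\kappa<\kappa^*$ and $\nu\ge(2\kappa+1)/(2\kappa+2)$, so Lemma \ref{lem:numfixed} applies.

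Let $j\le m$ be the first index with $s_j\ge b$. Then $s_j\le(1+h_0)b$. Since $0\in\Lambda_i$, Assumption \ref{ass:boost} and \eqref{eq:steps} give
\[
\hat Q(f_m)-\hat Q(f_j)\le\sum_{i\ge j}h_i^2\le C\sum_{i\ge j}h_is_{i+1}^{-2\kappa-1}\le Cs_j^{-2\kappa}.
\]
Lemma \ref{lem:numfixed} at index $j$ and \eqref{eq:transfer} now yield $|A(f_m-g)|_2\le C(b^{-\kappa}+b\delta_n)$. Since $f_m-g\in\cF_{b+B}$, stability gives
\[
\|f_m-g\|\le Cb\,(b^{-\kappa-1}+\delta_n)^\theta,
\]
which implies \eqref{eq:fixed}.

For the last claim take $b=\min(s_{\hat m},\beta_n)$. It lies between $\min(s_{m_n},\beta_n)\to\infty$ and $\beta_n$, so both terms of \eqref{eq:fixed} tend to zero in probability. \qed

\subsection{Proof of Theorem \ref{thm:threshold}(b)}

Take the objects of Lemma \ref{lem:path}. Put $\gamma=\theta(\kappa+1)=\theta/\theta^*\in(0,1]$ and $\zeta=(1-\nu)(\kappa+1)/2>0$. Then $|d_m|\le C(m+2)^{-2\zeta}$ for $m\ge-1$. We construct a model in which the $d_m$ are, up to scale and isometry, the moment vectors of the weak learners.

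\emph{Step 1: directions that the instruments barely detect.} For $j\ge1$ let
\[
\tau_j=\Big(1+\frac1{2\kappa}\Big)^j,\qquad a_j=\tau_j^{\,2\kappa+1-\gamma}\,r(\tau_j).
\]
For $w\in\operatorname{conv}\{\pm d_m\}$, Lemma \ref{lem:path}(ii) gives
\begin{equation}\label{eq:interp}
\sum_j|\ip{w}{a_j}|\le\sum_j\min\big\{\kappa\tau_j^{-\gamma},\ |w|\tau_j^{\kappa+1-\gamma}\big\}\le C|w|^\theta .
\end{equation}
To obtain the last bound, split the sum at $\tau_j=|w|^{-1/(\kappa+1)}$ into two geometric series.

Given $m$, choose $j$ with $\tau_j\le t_m<\tau_{j+1}$. The Lipschitz property gives $F(t_m/\tau_j)\ge1/2$, and so
\begin{equation}\label{eq:large}
\ip{R_m}{a_j}=\tau_j^{1-\gamma}F(t_m/\tau_j)\ge c\,s_m^{1-\gamma}.
\end{equation}

\emph{Step 2: the law of $(x,z)$.} Choose $\sigma_j>0$ with $\sum_j\sigma_j(1+|a_j|)\le1/4$, and define the contraction
\[
W=\Big(I-\sum_j\sigma_j^2\,a_j\otimes a_j\Big)^{1/2}.
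\]
Let $(u_i)$ be the Gram--Schmidt basis obtained from $(Wd_m)_{m\ge-1}$. For a real sequence $\xi$ and $w\in\operatorname{span}\{u_i\}$, write $\xi(w)=\sum_i\xi_i\ip{w}{u_i}$, which is a finite sum.

If the $\xi_i$ are independent standard normals and $l>\max(2,1/\zeta)$, then
\[
\E\sup_m\big\{(m+2)^\zeta|\xi(Wd_m)|\big\}^l\le C\sum_m(m+2)^{-\zeta l}<\infty .
\]
We can therefore define $\Gamma(\xi)$ as the positive multiple of $1+\sup_m(m+2)^\zeta|\xi(Wd_m)|$ that has Gaussian second moment one.

The pair $(x,z)$ comes from one of two regimes, each with probability $1/2$. The regimes use disjoint sets of values for both variables.
\begin{itemize}
\item In regime 1, $x=z=\xi$, where $\xi$ has density $\Gamma^2$ with respect to the Gaussian product measure. A Borel isomorphism codes $\xi$ as a real number outside $[0,1]$.
\item In regime 2, $(x,z)\in[0,1]^2$ has density $1+\sum_j\sigma_j\psi_j(x)\psi_j(z)\ge1/2$, where $\psi_j(t)=\sqrt2\cos(\pi jt)$.
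\end{itemize}
Let $\mathcal Tu=\E[u(x)\mid z]$. In regime 1, $\mathcal T$ is the identity. In regime 2, it preserves the mean and multiplies the $j$th cosine coefficient by $\sigma_j>0$. So completeness holds.

\emph{Step 3: weak learners and instruments.} For $w\in\operatorname{span}\{d_m\}$ define
\[
Jw=\xi(Ww)/\Gamma(\xi)\ \text{ in regime 1},\qquad
Jw=\sum_j\ip{w}{a_j}\psi_j(x)\ \text{ in regime 2}.
\]
Then $J$ is linear, and
\begin{equation}\label{eq:J}
2\|Jw\|^2=|Ww|^2+\sum_j\ip{w}{a_j}^2,\qquad
2\|\mathcal TJw\|^2=|Ww|^2+\sum_j\sigma_j^2\ip{w}{a_j}^2=|w|^2 .
\end{equation}

By the definition of $\Gamma$ and \eqref{eq:interp}, $\sup_x|Jd_m(x)|\le C(m+2)^{-\zeta\theta}$. Let $\cS=\{\pm c_0Jd_m:m\ge-1\}$, with $c_0>0$ so small that these functions are bounded by $1$. All but $O(t^{-1/(\zeta\theta)})$ of them have supremum norm below $t$. So Assumption \ref{ass:model}(b) holds for some $v$.

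Let $g=c_0JR_0$, which lies in $\cF_{2t_0}$. Let $\varepsilon=0$ in regime 1 and $\varepsilon=\psi_1(x)-\sigma_1\psi_1(z)$ in regime 2. This error is bounded and satisfies $\E[\varepsilon\mid z]=0$.

Let $(q_j)$ be the Gram--Schmidt basis obtained from $(\mathcal TJd_m)_{m\ge-1}$. Bessel's inequality gives $|Au|_2\le\|u\|$. Also $|Au|_2=\|\mathcal Tu\|$ on $\operatorname{span}(\cS)$, so $Q$ has the stated form.

By \eqref{eq:interp} and \eqref{eq:J}, $\|u\|\le C|Au|_2^\theta$ on $\operatorname{conv}(\cS)$, and by continuity on $\cF_1$. So the model has stability exponent $\theta$.

The vector $AJd_m$ vanishes beyond its first $m+2$ coordinates. Lemma \ref{lem:stat}(a) therefore gives $\E\delta_n\le C(\sqrt{k/n}+k^{-2\zeta})=O(n^{-c_1})$ for $k=\lceil\sqrt n\rceil$.

\emph{Step 4: the boosting path.} Put $f_m^\circ=g-c_0JR_m$. Then $f_0^\circ=0$ and $f_{m+1}^\circ=f_m^\circ+h_mc_0Jd_m$. By \eqref{eq:J},
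\[
Q(f_m^\circ)-Q(f_m^\circ+\alpha c_0Jd_j)=\tfrac12c_0^2\,G_m(\alpha,j).
\]
By Lemma \ref{lem:path}(iii), the unique best update of $f_m^\circ$ is $f_{m+1}^\circ$. So boostIV run on $Q$ produces $(f_m^\circ)$. By \eqref{eq:large} and \eqref{eq:J}, $\|f_m^\circ-g\|\ge c_2s_m^{1-\gamma}$ for every $m$.

Now suppose that $\delta_n\le1$ and that boostIV run on $\hat Q$ has reached $f_m^\circ$. We have
\[
|\hat A(y-f_m^\circ)-A(y-f_m^\circ)|_2\le Ct_m\delta_n,\qquad
\sup_{\varphi\in\cS}|\hat A\varphi-A\varphi|_2\le\delta_n .
\]
Uniformly in $j$ and $|\alpha|\le h_m$, the $\alpha$-derivatives of the sample and population gains therefore differ by at most $Ct_m\delta_n$. The gains themselves differ by at most $Ch_mt_m\delta_n$.

By the margins in Lemma \ref{lem:path}(iii), the next iterate is $f_{m+1}^\circ$ whenever $\delta_n\le c\,\ell_m\mu_m/t_m$. The right side is at least $c(m+1)^{-C}$, while $\delta_n=O_p(n^{-c_1})$. For small enough $c_3>0$, induction shows that $f_m=f_m^\circ$ for all $m\le n^{c_3}$ with probability tending to one. \qed

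\section*{References}
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Bakhitov, E. and A. Singh (2021). Causal gradient boosting: Boosted instrumental variable regression. arXiv:2101.06078.

Barron, A., A. Cohen, W. Dahmen and R. DeVore (2008). Approximation and learning by greedy algorithms. \emph{Annals of Statistics} 36.

Belloni, A., V. Chernozhukov, D. Chetverikov, C. Hansen and K. Kato (2018). High-dimensional econometrics and regularized GMM. arXiv:1806.01888.

Bennett, A., N. Kallus, X. Mao, W. Newey, V. Syrgkanis and M. Uehara (2023). Minimax instrumental variable regression and $L_2$ convergence guarantees without identification or closedness. \emph{Conference on Learning Theory}.

Bruns-Smith, D. (2025). Two-stage machine learning for nonparametric instrumental variable regression. Working paper.

Chen, X. and D. Pouzo (2012). Estimation of nonparametric conditional moment models with possibly nonsmooth generalized residuals. \emph{Econometrica} 80.

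Chen, X. and M. Reiss (2011). On rate optimality for ill-posed inverse problems in econometrics. \emph{Econometric Theory} 27.

Dikkala, N., G. Lewis, L. Mackey and V. Syrgkanis (2020). Minimax estimation of conditional moment models. \emph{Advances in Neural Information Processing Systems} 33.

D\"umbgen, L., S. van de Geer, M. Veraar and J. Wellner (2010). Nemirovski's inequalities revisited. \emph{American Mathematical Monthly} 117.

Klusowski, J. and J. Siegel (2023). Sharp convergence rates for matching pursuit. arXiv:2307.07679.

Livshitz, E. and V. Temlyakov (2003). Two lower estimates in greedy approximation. \emph{Constructive Approximation} 19.

Nelson, J. and V. Temlyakov (2013). Greedy expansions in Hilbert spaces. \emph{Proceedings of the Steklov Institute of Mathematics} 280.

Newey, W. and J. Powell (2003). Instrumental variable estimation of nonparametric models. \emph{Econometrica} 71.

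Petrova, G. (2016). Rescaled pure greedy algorithm for Hilbert and Banach spaces. \emph{Applied and Computational Harmonic Analysis} 41.

Tan, J. and V. Syrgkanis (2026). Adaptive estimation and inference in conditional moment models via the discrepancy principle. arXiv:2603.01337.

van der Vaart, A. and J. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Zhang, T. and B. Yu (2005). Boosting with early stopping: Convergence and consistency. \emph{Annals of Statistics} 33.

\end{document}
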